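# Oblivious Stochastic Methods for Strongly Monotone Inclusions Lose an Almost Logarithmic Factor When the Modulus Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $\epsilon$-strongly monotone inclusion whose $\mathcal L$-Lipschitz part is sampled $N$ times with variance at most $d$. Step sizes tuned to $\epsilon$ give mean-square error $\mathcal O(d/(\epsilon^2N))$, apart from an exponentially decaying term. We ask what prescribed parameters can achieve when it is known only that $\epsilon\in[\mathcal L/\kappa,\mathcal L]$, where $2^7\le\kappa\le\sqrt N$.

Our main result concerns every method whose query points are prescribed linear combinations of earlier samples, with arbitrary real coefficients, unlimited memory and an arbitrary output rule. Every such method loses a factor $\Omega(\log\kappa/\log\log\kappa)$ on some problem in which the sampled operator is strongly monotone. The inertial stochastic reflected-forward-backward method, with prescribed positive steps and nonnegative inertia bounded away from one, loses $\Omega(\log\kappa)$, whichever operator is strongly monotone. Both are worst-case bounds in dimension at least $3N^2$. An explicit schedule loses only $\mathcal O(\log\kappa)$ for constant inertia in $[0,1/6]$. We also show that the schedule originally proposed for this method does not have the rate $\mathcal O(\log N/N)$ stated for it.

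**Keywords** Reflected-forward-backward algorithm · Stochastic approximation · Oblivious method · Lower bound · Monotone inclusion · Wardrop equilibrium

**Mathematics Subject Classification** 47H05 · 62L20 · 90C33 · 90C60

## 1 Introduction

Let $\mathcal V$ be a real separable Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $\mathcal L$-Lipschitz. We study the problem

$$\text{find } e\in\mathcal V\ \text{ with }\ 0\in(\mathcal J+\mathcal K)e \tag{1}$$

when one of the two operators is $\epsilon$-strongly monotone and $\mathcal K$ is seen only through $N$ unbiased samples of variance at most $d$. In traffic assignment, $\mathcal J$ is the normal cone of the feasible flows and $\mathcal K$ collects the expected travel costs. An upper bound on the slopes of these costs is often easier to obtain than a sharp lower bound. It is therefore desirable to choose the parameters of a method without using $\epsilon$.

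The reflected-forward-backward method of Malitsky [14] and of Cevher and Vũ [6] evaluates each operator once per iteration. Nguyen and Vũ [17] proved the mean-square rate $\mathcal O(\log N/N)$ for its stochastic version, using the steps $\sigma_i=1/(2\epsilon(i+1))$. Izuchukwu, Alakoya, Moutari and Zeng [9, Theorem 4.4] added inertia and stated the same rate for

$$\sigma_i=\frac{1}{2\mathcal L(1+\sqrt2)(i+1)}. \tag{2}$$

These steps do not involve $\epsilon$. The statement fails for this schedule (Example 4.1), but it raises a natural question. How close to $1/N$ can one get with parameters that are fixed in advance and ignore the modulus?

When $\epsilon$ is known, the optimal variance term $d/(\epsilon^2N)$ is attained for variational inequalities in [11, 13]. For minimization with an unknown modulus, geometrically decreasing steps lose logarithmic factors [8, 19], as does the restart scheme of [12]. Carmon and Hinder [4] reduce the loss to doubly logarithmic factors, with high probability, by choosing steps from the observed data. Polyak–Ruppert averaging needs no modulus and is asymptotically optimal on each fixed, sufficiently smooth problem [18]. This last result suggests that a suitable prescribed combination of inertia and averaging might lose nothing.

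The earlier lower bounds known to us do not exclude this possibility. Those of [8, 10] concern the last iterate of stochastic gradient descent, with polynomially decaying or horizon-independent steps. Those of [5] concern an unknown distance or Lipschitz constant, without strong convexity. The closest work is that of Arjevani and Shamir [2], who call methods with prescribed coefficients *oblivious*. They show that such methods cannot attain the accelerated deterministic linear rate without knowing the modulus.

We show that oblivious methods also lose in the variance term. Suppose that $\epsilon\in[\mathcal L/\kappa,\mathcal L]$, that $2^7\le\kappa\le\sqrt N$, and that $\dim\mathcal V\ge3N^2$.

1. Every oblivious method, with any output rule, loses a factor $\Omega(\log\kappa/\log\log\kappa)$ against $d/(\epsilon^2N)$ on some problem with $\mathcal J=0$ and $\mathcal K$ strongly monotone (Theorem 4.1).
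2. The method of [9], with any prescribed positive steps, nonnegative inertia bounded away from one, and any output rule, loses $\Omega(\log\kappa)$. This also holds when $\mathcal J$ is the strongly monotone operator, as in [9] (Theorem 4.2).
3. For constant inertia in $[0,1/6]$, a schedule depending on $N$, $\mathcal L$ and $\kappa$ loses only $\mathcal O(\log\kappa)$, apart from an exponentially decaying term (Theorem 4.3).

For $\kappa=\sqrt N$, the order $\log N/N$ is thus the best uniform guarantee for the method of [9], and no oblivious method improves it by more than a factor of order $\log\log N$. The hard problems depend on $N$ and on the method.

The main proof adapts two known devices: the chain constructions of Nemirovski and Yudin [16], and oracles that reveal information only with small probability [1]. In a classical chain, the length of a step is essentially irrelevant to whether it uncovers a new direction. We construct a chain that can be followed quickly only with steps of roughly the right length. Short steps rarely uncover the next direction, while long steps carry enough noise to switch the chain off.

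## 2 Preliminaries

An operator $\mathcal J$ is $\epsilon$-strongly monotone if $\langle f-g,x-y\rangle\ge\epsilon\|x-y\|^2$ whenever $f\in\mathcal Jx$ and $g\in\mathcal Jy$. Its resolvent is $\mathrm{Res}^{\mathcal J}_\sigma=(I+\sigma\mathcal J)^{-1}$. An operator $\mathcal K$ is $\mathcal L^{-1}$-cocoercive if

$$\langle\mathcal Kx-\mathcal Ky,x-y\rangle\ge\mathcal L^{-1}\|\mathcal Kx-\mathcal Ky\|^2\qquad\text{for all }x,y.$$

Such an operator is monotone and $\mathcal L$-Lipschitz. We use three standard facts from [3]:

- The sum of an $\mathcal L_1^{-1}$-cocoercive operator and an $\mathcal L_2^{-1}$-cocoercive operator is $(\mathcal L_1+\mathcal L_2)^{-1}$-cocoercive.
- If $\Pi$ is the projection onto a nonempty closed convex set, then $I-\Pi$ is $1$-cocoercive.
- Problem (1) has exactly one solution when $\mathcal J$ or $\mathcal K$ is strongly monotone.

**Lemma 2.1** ([7, Corollary 2.2.5]) *Let $\Delta\subset\mathbb R^n$ be the probability simplex and let $c:\Delta\to\mathbb R^n$ be continuous. There is $p\in\Delta$ such that $\langle c(p),p'-p\rangle\ge0$ for all $p'\in\Delta$.*

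Such a vector is a *Wardrop equilibrium*. Equivalently, $p_j>0$ implies $c_j(p)=\min_kc_k(p)$.

The next lemma is the usual two-point argument.

**Lemma 2.2** *If two random vectors $\widehat m_+$ and $\widehat m_-$ coincide with probability at least $1/2$, then for all $e_+,e_-\in\mathcal V$,*

$$\max_\pm\mathbb E\|\widehat m_\pm-e_\pm\|^2\ge\tfrac18\|e_+-e_-\|^2 .$$

*Proof* Where the vectors coincide, the two squared errors add up to at least $\frac12\|e_+-e_-\|^2$. Take expectations. □

For the lower bounds we assume that $\dim\mathcal V\ge3N^2$. We put $D=2N^2$ and fix orthonormal vectors $u_1,\dots,u_N,v_1,\dots,v_D$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm v_1,\dots,\pm v_D\}$. The event $\mathcal D$ that they are pairwise orthogonal satisfies

$$P(\mathcal D)\ge1-\frac{N^2}{2D}=\frac34 . \tag{3}$$

## 3 The Algorithms

We first state the assumptions, and then the two classes of methods. The starting point $m_1$ is deterministic and $d>0$.

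**Assumption 3.1**

(a) $\mathcal J$ is maximal monotone, and $\mathcal K$ is monotone and $\mathcal L$-Lipschitz.

(b) At least one of $\mathcal J$ and $\mathcal K$ is $\epsilon$-strongly monotone, where $0<\epsilon\le\mathcal L$.

(c) If the $i$th sample $q_i$ is requested at $y$, and $\mathcal F_i$ is the history before it is drawn, then $\mathbb E[q_i\mid\mathcal F_i]=\mathcal Ky$ and $\mathbb E[\|q_i-\mathcal Ky\|^2\mid\mathcal F_i]\le d$.

**Algorithm 3.2** (Inertial stochastic reflected-forward-backward method [9]) Fix numbers $\sigma_i>0$ and $\varrho_i\in[0,1)$, and let $m_0=m_1$. For $i=1,\dots,N$, draw a sample $q_i$ at $n_i=2m_i-m_{i-1}$ and set

$$m_{i+1}=\mathrm{Res}^{\mathcal J}_{\sigma_i}\big(m_i+\varrho_i(m_i-m_{i-1})-\sigma_iq_i\big).$$

Return any measurable function $\widehat m$ of the samples and iterates.

**Algorithm 3.3** (General oblivious method, for $\mathcal J=0$) Fix real numbers $H_{k,i}$, $1\le i<k\le N$. They may be random, provided that they are independent of the oracle's randomness. For $k=1,\dots,N$, draw a sample $q_k$ at

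$$y_k=m_1-\sum_{i<k}H_{k,i}\,q_i .$$

Return any measurable function $\widehat m$ of the coefficients and samples.

**Remark 3.1** In the lower bounds, the coefficients may depend on $N$, $\mathcal L$, $d$ and the range of possible moduli, but not on $\epsilon$ itself. The output rule may even depend on $\epsilon$.

When $\mathcal J=0$, every resolvent is the identity. Algorithm 3.3 then contains Algorithm 3.2 and the forward-backward, forward-backward-forward and forward-reflected-backward methods. It also contains their variants with prescribed multi-step inertia, anchoring, regularization, restarts, averaging or mini-batches. Each query uses a fresh sample.

## 4 Convergence Analysis

We prove the two lower bounds first and the upper bound last.

### 4.1 Lower Bound for All Oblivious Methods

Translate so that $m_1=0$. Fix an integer $M\ge2$ with $8^M\le N$, and put

$$T=4^M,\qquad \ell=\log_2(16M),\qquad \bar\epsilon=\frac{\mathcal L}{3T},\qquad \theta=\frac{TM}{32\,\ell N}\le1,\qquad G=\frac{\sqrt{\theta d}}{3}.$$

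These numbers are common to all the problems below. The problems are indexed by

$$\epsilon\in\mathcal E=\{\bar\epsilon,\ \bar\epsilon/2,\ \dots,\ \bar\epsilon/2^{M-1}\},\qquad\text{and we write}\quad \delta=\frac{G}{T\epsilon}.$$

**The operator.** Consider $T+2D$ routes, each with a vector $a_j$ and a fixed cost $b_j$. The *main routes* $j\le T$ have $a_j=u_j$ and $b_j=0$. The *side routes* $j>T$ have $b_j=\delta$, and their vectors run through the $2D$ vectors $\pm v_l/(2M)$. For $y\in\mathcal V$ and a probability vector $p$, route $j$ costs

$$c_j(p,y)=b_j+\langle a_j,y\rangle+\delta\,(p_1+\dots+p_j). \tag{4}$$

Let $p(y)$ be a Wardrop equilibrium for these costs. Let $\Pi$ be the projection of $\mathcal V$ onto the closed ball of radius $G/\bar\epsilon$ about $0$ in $\mathrm{span}\{u_1,\dots,u_T\}$. Note that $\Pi y$ is a multiple of the component of $y$ in this span. Define

$$\mathcal Cy=-\sum_jp_j(y)\,a_j,\qquad \mathcal K=\epsilon I+(\bar\epsilon-\epsilon)(I-\Pi)+G\,\mathcal C. \tag{5}$$

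**Lemma 4.1** *The equilibrium $p(y)$ is unique and continuous in $y$. The operator $\mathcal K$ is $\epsilon$-strongly monotone and $\mathcal L^{-1}$-cocoercive. Its zero is $e=\sum_{j\le T}e_ju_j$, where $\delta/2\le e_j\le2\delta$.*

*Proof* Let $p$ and $p'$ be equilibria for $y$ and $y'$, and put $x=p-p'$. Adding their variational inequalities gives $\langle c(p,y)-c(p',y'),x\rangle\le0$. Since $\sum_jx_j=0$, we have $\sum_jx_j(x_1+\dots+x_j)=\frac12\|x\|^2$. Hence

$$\Big\langle-\sum_jx_ja_j,\ y-y'\Big\rangle\ge\frac\delta2\|x\|^2\ge\frac\delta2\Big\|\sum_jx_ja_j\Big\|^2 .$$

The last inequality holds because the $a_j$ consist of unit vectors and opposite pairs of length at most $1/2$, in mutually orthogonal directions. This proves uniqueness and continuity, and shows that $\mathcal C$ is $(\delta/2)$-cocoercive. By (5), $\mathcal K$ is $\epsilon$-strongly monotone. It is $\mathcal L^{-1}$-cocoercive because

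$$\bar\epsilon+2G/\delta=\bar\epsilon+2T\epsilon\le\mathcal L.$$

Let $p^*$ vanish on the side routes, and put

$$p_j^*=\frac{(1+1/T)^{T-j}}{T\big((1+1/T)^T-1\big)}\quad(j\le T),\qquad e=T\delta\sum_{j\le T}p_j^*u_j .$$

Then $p^*$ is a probability vector. Since $2\le(1+1/T)^T\le3$, we have $1/(2T)\le p_j^*\le2/T$ for $j\le T$, and $p_T^*\le1/T$. At $(p^*,e)$,

$$c_{j+1}-c_j=\delta\big((T+1)p^*_{j+1}-Tp^*_j\big)=0\qquad(j<T).$$

Moreover $c_T=T\delta p_T^*+\delta\le2\delta$, while every side route costs $2\delta$. Thus $p(e)=p^*$. Finally,

$$\|e\|\le2\sqrt T\delta=\frac{2G}{2^M\epsilon}\le\frac G{\bar\epsilon},$$

so $\Pi e=e$ and $\mathcal Ke=\epsilon e-G\sum_{j\le T}p_j^*u_j=0$. □

**Lemma 4.2** *Let $0\le j<T$, and suppose that $\langle u_k,y\rangle=0$ for $j<k\le T$. Then $p=p(y)$ has the following properties.*

(i) *$p_k=0$ for $j+1<k\le T$. If $j\ge1$, then $p_{j+1}\le|\langle u_j,y\rangle|/\delta$.*

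(ii) *If $\langle v_l,y\rangle=0$, then the two side routes with vectors $\pm v_l/(2M)$ are unused.*

(iii) *If $|\langle v_l,y\rangle|>4M\delta$ for some $l$, then $p_{j+1}=0$.*

*Proof* If $2\le k\le T$ and $p_k>0$, then $c_k\le c_{k-1}$, that is, $\delta p_k\le\langle u_{k-1}-u_k,y\rangle$. This gives (i).

Next, $0\le c_{j+1}\le\delta$. A route as in (ii) would cost more than $\delta$ if it were used, which proves (ii). In case (iii), some side route costs less than $\delta-2\delta+\delta=0$, so route $j+1$ is unused. □

**The oracle.** At its $i$th call, with query $y$, the oracle uses the vector $\xi_i$, a Bernoulli variable $B_i$ with mean $\theta$, and a uniform variable $U_i$. All these variables are independent. It draws a route $R_i$ with distribution $p(y)$ by applying the inverse distribution function to $U_i$, and returns

$$q_i=\bar\epsilon y+\frac G\theta B_i\phi_i,\qquad\text{where}\quad \phi_i=\xi_i-a_{R_i}-\frac{\bar\epsilon-\epsilon}{G}\,\Pi y. \tag{6}$$

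The mean of $q_i$ is $\mathcal Ky$. Each of the three terms of $\phi_i$ has norm at most $1$, so the variance is at most $9G^2/\theta=d$. Thus Assumption 3.1 holds with $\mathcal J=0$. We say that a call is *revealing* if $B_i=1$.

**Lemma 4.3** *For every instance of Algorithm 3.3 there is $\epsilon\in\mathcal E$ such that, with probability at least $1/2$, no revealing call draws a main route with index greater than $T/2$.*

*Proof* Substituting (6) into Algorithm 3.3 and using induction, we obtain

$$y_k=\sum_{i<k}\widetilde H_{k,i}B_i\phi_i .$$

The coefficients $\widetilde H_{k,i}$ depend only on $H$, $\bar\epsilon$ and $G/\theta$. In particular, **they are the same for every $\epsilon\in\mathcal E$.**

Condition on $H$, on all $B_i$ and on all $\xi_i$, and suppose that $\mathcal D$ holds. Only the $U_i$ remain random. Number the revealing calls $t=1,\dots,n$, and index $\phi$ and $\xi$ accordingly. The query at the $t$th revealing call is

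$$z_t=\sum_{s<t}h_{t,s}\phi_s ,$$

where the $h_{t,s}$ are now fixed numbers that do not depend on $\epsilon$. Put

$$\Xi_t=\max\{|h_{t,s}|:\ \max(1,t-M)\le s<t\},\qquad \Xi_1=0.$$

Let $j_t$ be the largest index of a main route drawn at a revealing call before $t$, or $0$ if there is none. By (6) and induction, $\phi_1,\dots,\phi_{t-1}$ and $z_t$ are orthogonal to $u_k$ for $j_t<k\le T$. Lemma 4.2(i) therefore gives $j_{t+1}\le j_t+1$.

Call $t$ an *advance* if $j_{t+1}=j_t+1$. Call an advance *quick* if there was another advance among the preceding $M$ revealing calls. At most $1+n/M$ advances are not quick. To count the quick ones, fix $t$ with $j_t<T$.

*Step 1: large coefficients block an advance.* Suppose that $\Xi_t>0$. Let $s$ attain the maximum defining $\Xi_t$, and write $\xi_s=\pm v_l$. On $\mathcal D$, no other $\xi$ has a $v_l$-component. By Lemma 4.2(ii) and induction, the vectors $z_1,\dots,z_s$ and $\phi_1,\dots,\phi_{s-1}$ are orthogonal to $v_l$, and $|\langle v_l,\phi_s\rangle|=1$. For $s<s'<t$, formula (6) gives $|\langle v_l,\phi_{s'}\rangle|\le1/(2M)$. Hence

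$$|\langle v_l,z_t\rangle|\ge\Xi_t-M\cdot\frac{\Xi_t}{2M}=\frac{\Xi_t}2 .$$

By Lemma 4.2(iii), an advance at $t$ requires $\Xi_t\le8M\delta$.

*Step 2: small coefficients make a quick advance unlikely.* Suppose that the most recent advance occurred at $s\ge t-M$, and let $j=j_t$. The $u_j$-component of $\phi_{s'}$ is zero for $s'<s$, and it always has absolute value at most $2$. Thus $|\langle u_j,z_t\rangle|\le2M\Xi_t$. By Lemma 4.2(i), the probability of an advance at $t$, given the earlier draws, is at most $2M\Xi_t/\delta$.

*Step 3: average over the modulus.* By Steps 1 and 2, the probability of a quick advance at $t$ is at most

$$\min\Big\{1,\frac{2M\Xi_t}{\delta}\Big\}\ \mathbf 1\Big\{\delta\ge\frac{\Xi_t}{8M}\Big\}. \tag{7}$$

As $\epsilon$ runs through $\mathcal E$, the number $\Xi_t$ stays fixed and $\delta$ runs through a geometric progression with ratio $2$. At most $1+\log_2(16M^2)$ values of $\delta$ lie in $[\Xi_t/(8M),\,2M\Xi_t)$. The larger values contribute at most $2$ in total. So the sum of (7) over $\mathcal E$ is at most $2\log_2M+7=2\ell-1$.

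Now remove the conditioning. Since $\mathbb En=\theta N$ and $T\ge16$,

$$\frac1M\sum_{\epsilon\in\mathcal E}\mathbb E_\epsilon\big[j_{n+1}\mathbf 1_{\mathcal D}\big]\le1+\frac{\theta N}{M}+\frac{(2\ell-1)\theta N}{M}=1+\frac T{16}\le\frac T8 .$$

Choose $\epsilon$ for which the expectation is at most $T/8$. Markov's inequality and (3) give $P(j_{n+1}>T/2)\le\frac14+\frac14$. □

**Theorem 4.1** *Let $M\ge2$ be an integer, $N\ge8^M$ and $\dim\mathcal V\ge3N^2$. For every instance of Algorithm 3.3 there are $\epsilon\in[2^{-3M-1}\mathcal L,\mathcal L]$ and a problem satisfying Assumption 3.1, with $\mathcal J=0$ and $\|m_1-e\|^2\le d/\epsilon^2$, such that*

$$\mathbb E\|\widehat m-e\|^2\ \ge\ \frac{M}{4608\log_2(16M)}\cdot\frac{d}{\epsilon^2N}.$$

*The operator $\mathcal K$ can be taken $\mathcal L^{-1}$-cocoercive, and the oracle uses independent, identically distributed seeds.*

*Proof* Take $\epsilon$ from Lemma 4.3. Then $\epsilon\ge2\mathcal L/(3\cdot8^M)\ge2^{-3M-1}\mathcal L$. Let the problem "$+$" be the one constructed above. Let the problem "$-$" be obtained by replacing $u_j$ with $-u_j$ for $T/2<j\le T$. This does not change $\Pi$.

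Run the method on both problems with the same coefficients and seeds. At a query orthogonal to these $u_j$, the costs (4) are the same in both problems, so the same route is drawn. The answers then agree unless the call is revealing and draws a main route with index greater than $T/2$. By induction, the two runs coincide on the event of Lemma 4.3, and so do their outputs.

Lemma 4.1 gives $\|e_+-e_-\|^2\ge T\delta^2/2$. By Lemma 2.2, one of the two problems has mean-square error at least $T\delta^2/16$, and

$$T\delta^2=\frac{\theta d}{9T\epsilon^2}=\frac{M}{288\,\ell}\cdot\frac d{\epsilon^2N}.$$

Finally, $\|e_\pm\|^2\le4T\delta^2\le d/\epsilon^2$. □

### 4.2 Sharp Lower Bound for Algorithm 3.2

For Algorithm 3.2 the factor $\log M$ can be removed, and either operator may carry the strong monotonicity. We show that, for some modulus, all the evaluation points miss a ball around the solution. We then change the problem inside that ball.

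**Lemma 4.4** *Let $1\le M\le N$ and $Q\ge1$. Suppose that the numbers $H_{k,i}$, $1\le i\le k\le N$, satisfy*

$$H_{k,i}\in\{0\}\cup[\sigma_i,Q\sigma_i],\qquad H_{j,i}\le2H_{k,i}\quad(i\le j\le k), \tag{8}$$

*where $\sigma_i>0$. Put $\beta=M/(2500N\log_2(8Q))$. For every $z_0>0$ there is $z\in\{z_0,z_0/2,\dots,z_0/2^{M-1}\}$ with the following property. If $r=\sqrt{\beta d}/z$, $m_1=2ru_1$ and*

$$y_k=m_1-\sum_{i\le k}H_{k,i}\big(zy_i+\sqrt d\,\xi_i\big)\qquad(k\le N), \tag{9}$$

*then on $\mathcal D$ we have $\|y_k\|\ge r$ for every $k\le N$.*

*Proof* Given $z$ and $k$, define $w_k,\dots,w_1$ successively by

$$w_i=zH_{k,i}-z\sum_{j=i}^kw_jH_{j,i}. \tag{10}$$

This is possible because $1+zH_{i,i}>0$. Multiply the equation for $y_j$ by $w_j$, sum over $j\le k$, and use (10). The terms $\sum_jw_jy_j$ cancel, leaving

$$y_k=\Big(1-\sum_iw_i\Big)m_1-\frac{\sqrt d}{z}\sum_iw_i\xi_i .$$

On $\mathcal D$ the terms on the right are orthogonal. So $\|y_k\|<r$ forces

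$$\sum_iw_i>\tfrac12,\qquad\sum_iw_i^2<\beta. \tag{11}$$

Suppose, for a contradiction, that each of the $M$ values of $z$ admits an index $k=k(z)$ satisfying (11). Fix such a pair and put $t_i=zH_{k,i}$. Let $i_0$ be the largest index with $\sum_{i=i_0}^k|w_i|\ge1/8$. Since $|w_i|<\sqrt\beta\le1/8$, this sum is at most $1/4$. By (8) and (10), $|w_i-t_i|\le t_i/2$ for $i_0\le i\le k$. Therefore

$$\sum_{i=i_0}^kt_i\ge\frac1{12},\qquad\sum_{i=i_0}^kt_i^2\le4\beta .$$

Put $b=96\beta$. The terms with $t_i>b$ contribute at most $1/24$ to the first sum, so

$$\sum_{i\le k}t_i\mathbf 1\{t_i\le b\}\ge\frac1{24}. \tag{12}$$

By (8), the $i$th term of (12) is at most $\min\{b,Qz\sigma_i\}\,\mathbf 1\{z\sigma_i\le b\}$. The sum of this bound over the values of $z$ is at most $2b+b\lceil\log_2Q\rceil\le b\log_2(8Q)$. Summing (12) over $z$ thus gives $M/24\le96\beta N\log_2(8Q)$, which contradicts the choice of $\beta$. □

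**Theorem 4.2** *Let $M$ be an integer with $1\le M\le N$, and let $\dim\mathcal V\ge3N^2$. Consider Algorithm 3.2 with any positive steps, any $\varrho_i\in[0,\bar\varrho]$ where $\bar\varrho<1$, and any output rule. There are $\epsilon\in[2^{-M-1}\mathcal L,\mathcal L]$ and a problem satisfying Assumption 3.1, with $\|m_1-e\|^2\le d/\epsilon^2$, such that*

$$\mathbb E\|\widehat m-e\|^2\ \ge\ \frac{M}{2\cdot10^6\,\log_2\big(16/(1-\bar\varrho)\big)}\cdot\frac d{\epsilon^2N}.$$

*Either of $\mathcal J$ and $\mathcal K$ may be designated as the strongly monotone operator. That operator is a gradient, the other is zero, and the noise is additive.*

*Proof* Use the noise $\sqrt d\,\xi_i$. First let the designated operator be $zI$. Put

$$h_{k,i}=\sigma_i\big(1+\varrho_{i+1}+\varrho_{i+1}\varrho_{i+2}+\dots+\varrho_{i+1}\cdots\varrho_k\big)$$

for $k\ge i$, and $h_{k,i}=0$ otherwise. These numbers are nondecreasing in $k$, and the nonzero ones lie in $[\sigma_i,\sigma_i/(1-\bar\varrho)]$. Unrolling the algorithm gives (9) in both cases:

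- If $\mathcal J=zI$, take $y_k=m_{k+1}$ and $H_{k,i}=h_{k,i}$.
- If $\mathcal K=zI$, take $y_k=n_k$ and $H_{k,i}=2h_{k-1,i}-h_{k-2,i}\in[h_{k-1,i},2h_{k-1,i}]$.

In both cases (8) holds with $Q=2/(1-\bar\varrho)$. Apply Lemma 4.4 with $z_0=2\mathcal L/3$, put $\epsilon=z/2$, and choose the origin so that $m_1=2ru_1$.

Let $\psi(0)=0$ and

$$\psi(x)=\min\{\|x\|,\ (2r/3-\|x\|)_+\}\,\frac{x}{\|x\|}\qquad(x\ne0).$$

This radial map is a gradient. It is $1$-Lipschitz because its radial profile is $1$-Lipschitz and vanishes at $0$. Replace $zI$ by

$$F_\pm(x)=2\epsilon x+\epsilon\,\psi\big(x\mp\tfrac r3u_1\big).$$

These operators are $\epsilon$-strongly monotone and $3\epsilon$-Lipschitz, and $3\epsilon\le\mathcal L$. They agree with $zI$ wherever $\|x\|\ge r$, and their zeros are $e_\pm=\pm\frac r9u_1$.

On $\mathcal D$, the trajectory for $zI$ therefore satisfies the recursions for both $F_+$ and $F_-$. Resolvents are single-valued, so the two runs coincide. Lemma 2.2 gives an error of at least $r^2/162=\beta d/(648\epsilon^2)$, which implies the stated bound. Also $\|m_1-e_\pm\|^2\le9r^2\le d/\epsilon^2$. □

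### 4.3 Rate of Convergence

We first show that schedule (2) has to be changed. The mechanism is the classical sensitivity of steps $c/i$ to the constant $c$; see [15].

**Example 4.1** Take $\mathcal V=\mathbb R^2$, $\mathcal J=\mathcal LI$, $\mathcal K=\mathrm{diag}(0,\mathcal L)$, exact samples, zero inertia and $m_0=m_1=(1,0)$. The hypotheses of [9, Theorem 4.4] hold, and $e=0$. With the steps (2) and $a=(\sqrt2-1)/2$,

$$\|m_{N+1}\|^2=\prod_{i=1}^N\Big(1+\frac a{i+1}\Big)^{-2}\ge(N+1)^{-(\sqrt2-1)}.$$

This is not $\mathcal O(\log N/N)$.

**Lemma 4.5** *Let Assumption 3.1 hold. In Algorithm 3.2, let $\varrho_i=\varrho\in[0,1/6]$ and $1/(60\mathcal L)\ge\sigma_1\ge\dots\ge\sigma_N$. Put $\mu=\epsilon/2$, $X_0=0$ and $X_i=(X_{i-1}+\sigma_i^2)/(1+\mu\sigma_i)$. Then*

$$\mathbb E\|m_{N+1}-e\|^2\le18\,\|m_1-e\|^2\prod_{i=1}^N(1+\mu\sigma_i)^{-1}+216\,dX_N .$$

*Proof* After a translation, and after moving the constant $\mathcal Ke$ from $\mathcal K$ to $\mathcal J$, we may assume that $e=0$, $\mathcal K0=0$ and $0\in\mathcal J0$. Put $x_i=m_i-m_{i-1}$, $n_i=m_i+x_i$, $S_i=\|m_i\|^2+\|x_i\|^2$ and

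$$V_i^\sigma=(1-\varrho)\|m_i\|^2+2\varrho\langle m_i,x_i\rangle+\tfrac14\|x_i\|^2+2\sigma\langle\mathcal Kn_i,x_i\rangle .$$

We have $|2\varrho\langle m_i,x_i\rangle|\le\frac13\|m_i\|^2+\frac1{12}\|x_i\|^2$ and $|2\langle\mathcal Kn_i,x_i\rangle|\le3\mathcal LS_i$. Hence, for $0<\sigma'\le\sigma\le1/(60\mathcal L)$,

$$\tfrac19S_i\le V_i^\sigma\le2S_i,\qquad V_i^{\sigma'}\le\big(1+27\mathcal L(\sigma-\sigma')\big)V_i^\sigma. \tag{13}$$

Fix $i$, and write $\sigma=\sigma_i$ and $\zeta=\sigma(q_i-\mathcal Kn_i)$. The update says that

$$\varrho x_i-x_{i+1}-\sigma\mathcal Kn_i-\zeta\in\sigma\mathcal Jm_{i+1}.$$

Use the monotonicity of $\mathcal J$ at $m_{i+1}$, the monotonicity of $\mathcal K$ at $n_i$, and the identity $m_{i+1}=n_i+x_{i+1}-x_i$. This gives

$$2\langle x_{i+1}-\varrho x_i+\zeta,m_{i+1}\rangle+2\sigma\langle\mathcal Kn_i,x_{i+1}-x_i\rangle\le-2\sigma\epsilon\min\{\|m_{i+1}\|^2,\|n_i\|^2\}. \tag{14}$$

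Since $\|m_{i+1}\|^2\le2\|n_i\|^2+4\|x_{i+1}\|^2+4\|x_i\|^2$ and $\epsilon\le\mathcal L$, the right side is at most

$$-\sigma\epsilon\|m_{i+1}\|^2+4\sigma\mathcal L\big(\|x_{i+1}\|^2+\|x_i\|^2\big).$$

The left side of (14) equals

$$\begin{aligned}&V_{i+1}^\sigma-V_i^\sigma+\big(\tfrac34-\varrho\big)\|x_{i+1}\|^2+\tfrac14\|x_i\|^2+2\langle\zeta,m_i\rangle\\&\quad-2\varrho\langle x_i,x_{i+1}\rangle-2\sigma\langle\mathcal Kn_{i+1}-\mathcal Kn_i,x_{i+1}\rangle+2\langle\zeta,x_{i+1}\rangle .\end{aligned}$$

Because $n_{i+1}-n_i=2x_{i+1}-x_i$, the last three terms are bounded in absolute value by

$$\varrho\big(\|x_i\|^2+\|x_{i+1}\|^2\big),\qquad\sigma\mathcal L\big(\|x_i\|^2+5\|x_{i+1}\|^2\big),\qquad12\|\zeta\|^2+\tfrac1{12}\|x_{i+1}\|^2,$$

respectively. Now $\frac14-\varrho-5\sigma\mathcal L\ge0$ and $\frac23-2\varrho-9\sigma\mathcal L\ge\frac{11}{60}\ge\sigma\epsilon$. Therefore

$$V_{i+1}^\sigma+\sigma\epsilon S_{i+1}\le V_i^\sigma-2\langle\zeta,m_i\rangle+12\|\zeta\|^2 .$$

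The iterates are square integrable, since $\mathcal K$ and the resolvents are Lipschitz. Taking expectations and using (13), we get

$$(1+\mu\sigma_i)\,\mathbb EV_{i+1}^{\sigma_i}\le\mathbb EV_i^{\sigma_i}+12d\sigma_i^2 .$$

Iterate this inequality. By (13), the changes of step size cost a total factor of at most $\exp(27/60)<2$. Since $V_1^{\sigma_1}\le\|m_1\|^2$ and $\|m_{N+1}\|^2\le9V_{N+1}^{\sigma_N}$, the claim follows. □

The next schedule combines harmonic decay with the geometric decay used for minimization in [8, 19].

**Theorem 4.3** *Let $0<\epsilon_0\le\epsilon_1\le\mathcal L$, $\kappa=\epsilon_1/\epsilon_0$ and $N\ge8\log(2\kappa)$. Put $\alpha=4\log(2\kappa)/N$ and*

$$\frac1{\sigma_i}=60\mathcal L\quad(i\le N/2),\qquad\frac1{\sigma_i}=\frac{1+\alpha}{\sigma_{i-1}}+\frac{\epsilon_0}8\quad(i>N/2).$$

*If Assumption 3.1 holds with $\epsilon\in[\epsilon_0,\epsilon_1]$, then Algorithm 3.2 with constant inertia in $[0,1/6]$ satisfies*

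$$\mathbb E\|m_{N+1}-e\|^2\le18\exp\Big(-\frac{\epsilon N}{400\mathcal L}\Big)\|m_1-e\|^2+35000\,\frac{d\log(2\kappa)}{\epsilon^2N}.$$

*Proof* At least $N/3$ steps equal $1/(60\mathcal L)$. So the product in Lemma 4.5 is at most

$$\Big(1+\frac{\epsilon}{120\mathcal L}\Big)^{-N/3}\le\exp\Big(-\frac{\epsilon N}{400\mathcal L}\Big).$$

For $i>N/2$ we have $\sigma_{i-1}/\sigma_i=1+\alpha+\epsilon_0\sigma_{i-1}/8\le2$. Hence $\sigma_{i-1}-\sigma_i\le\alpha\sigma_i+\mu\sigma_i^2/2$ for all $i\ge2$. It follows by induction that $X_i\le2\sigma_i/\mu+2\alpha/\mu^2$. Indeed, $X_1\le\sigma_1/\mu$, and

$$\frac{2\sigma_{i-1}}\mu+\frac{2\alpha}{\mu^2}+\sigma_i^2\le(1+\mu\sigma_i)\Big(\frac{2\sigma_i}\mu+\frac{2\alpha}{\mu^2}\Big).$$

Finally, $(1+\alpha)^{N/2}\ge\exp(\alpha N/4)=2\kappa$, so

$$\frac1{\sigma_N}\ge\frac{\epsilon_0(2\kappa-1)}{8\alpha}\ge\frac{\epsilon}{8\alpha}.$$

Thus $X_N\le40\alpha/\epsilon^2$, and Lemma 4.5 completes the proof. □

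To compare the bounds, define the *loss* of a method as the supremum of

$$\frac{\epsilon^2N}{d}\,\mathbb E\|\widehat m-e\|^2$$

over all problems satisfying Assumption 3.1 with $\epsilon\in[\mathcal L/\kappa,\mathcal L]$ and $\|m_1-e\|^2\le d/\epsilon^2$. For Algorithm 3.3, only problems with $\mathcal J=0$ are included.

**Corollary 4.4** *There are absolute constants $c,C>0$ such that the following hold whenever $2^7\le\kappa\le\sqrt N$ and $\dim\mathcal V\ge3N^2$.*

(i) *The infimum of the loss over all oblivious methods lies between $c\log\kappa/\log\log\kappa$ and $C\log\kappa$.*

(ii) *For each constant inertia in $[0,1/6]$, the infimum of the loss of Algorithm 3.2 over all steps and output rules lies between $c\log\kappa$ and $C\log\kappa$.*

(iii) *If the steps in (ii) may depend on $\epsilon$, the infimum is at most $C$.*

*Proof* For the lower bounds, use Theorem 4.1 with $M=\lfloor(\log_2\kappa-1)/3\rfloor$ and Theorem 4.2 with $M=\lfloor\log_2\kappa\rfloor-1$. For the upper bounds, use Theorem 4.3 with $[\epsilon_0,\epsilon_1]=[\mathcal L/\kappa,\mathcal L]$ in (i) and (ii), and with $\epsilon_0=\epsilon_1=\epsilon$ in (iii). The exponential term contributes at most $18N\exp(-\sqrt N/400)$, which is bounded. □

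## 5 Applications to Traffic Network Problems

**Example 5.1 (Edge flows)** Write the network of [9, Example 5.1] in terms of edge flows, and extend each cost affinely to negative flows. Then $\mathcal J$ is the normal cone of a polytope and is not strongly monotone. The slopes of the edge costs lie in $[0.1,14]$, so $\mathcal K$ is $0.1$-strongly monotone and $14$-Lipschitz. In this model the strong monotonicity lies in the sampled operator, which is why Assumption 3.1(b) allows both cases.

Theorem 4.3 applies to this network when the costs are observed with unbiased noise of bounded variance. More generally, it applies to any network whose separable edge costs have slopes in $[\epsilon,\mathcal L]$, given only an interval containing $\epsilon$. The lower bounds are worst-case statements and are not asserted for these particular networks.

**Example 5.2 (Tolls under a priority rule)** The operator (5) can be read as a pricing problem. One unit of demand is divided among parallel routes, and the vector $y$ sets the toll $\langle a_j,y\rangle$ on route $j$. By (4), a driver is delayed by traffic on the same route and on routes of higher priority. At the solution, the toll on each main route is $G/\epsilon$ times its equilibrium flow. A revealing sample reports, with noise, the route of one randomly chosen driver.

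The priority rule produces Lemma 4.2(i): the share of drivers on the first untolled route is limited by the toll on the preceding route. Theorem 4.1 shows that a planner whose linear toll updates are fixed in advance cannot be within a constant factor of optimal for all values of $\epsilon$ at once.

## 6 Conclusion

Fixing the coefficients of a stochastic method without knowing the strong monotonicity modulus increases its worst-case variance term in high dimension. When the sampled operator is strongly monotone, every oblivious method loses a factor of order at least $\log\kappa/\log\log\kappa$, regardless of its memory or output rule. For the inertial stochastic reflected-forward-backward method with constant inertia in $[0,1/6]$, the best possible loss has order exactly $\log\kappa$.

We have not closed the factor $\log\log\kappa$ for general oblivious methods. Theorem 4.1 also leaves open the classes in which $\mathcal K$ must be a gradient, or in which $\mathcal J$ must be strongly monotone. For those classes we have proved a lower bound only for Algorithm 3.2. Neither lower bound applies to methods that choose their coefficients from the observed samples.
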